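# The Critical Radius of Robust Multiclass Boosting on Separated Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust boosting builds an adversarially robust classifier from small base predictors, provided that they satisfy a robust weak learning condition. We ask up to what perturbation radius this condition is guaranteed to hold on $m$ points in $\mathbb R^d$ whose classes are at distance at least one. On such data a vote of halfspaces can always be made robust at any radius below $1/2$. We show that halfspaces are nevertheless guaranteed to satisfy the pairwise condition of Abernethy, Awasthi and Kale only up to radius $m^{-(d-1)/(2d)}$. This is sharp up to one logarithm, in every fixed dimension and for any number of classes. For networks of any depth with $r\le d-5$ units in the first layer, the critical radius lies between $m^{-1/(2r)}$ and $m^{-1/(2r+4)}$, up to logarithms. With three or more classes, the cheaper one-vs-all condition has critical radius of order exactly $m^{-1/r}$, so adopting it roughly squares the radius.

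## 1 Introduction

Adversarial training of large networks is slow. Abernethy, Awasthi and Kale (2021) proposed to train small networks that are only weakly robust and to combine them by boosting. Their main theorem gives perfect robust training accuracy whenever every reweighting of the data admits a base predictor with a positive robust edge. They define the edge in two ways. The *pairwise* version compares the true label with each wrong label and needs $k-1$ attacks per example. The *one-vs-all* version needs a single attack.

This leaves open when the hypothesis is true. Without an adversary, halfspaces have a positive edge on every set of distinct points. With an adversary, the classes must at least be separated, as they are in common image datasets (Yang et al., 2020). One might hope that separation is enough.

It is enough for a robust ensemble to exist. If the classes are at distance $1$ and $\delta<1/2$, their $\delta$-neighborhoods are disjoint compact sets. By universal approximation (Hornik et al., 1989), some weighted vote of halfspaces classifies these sets correctly. The weak learning condition asks for more, because it credits a base predictor only for perturbation balls on which it is right throughout. We measure how much radius this costs. The table gives the orders for fixed $d$, without logarithms.

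| First-layer width | Pairwise condition | One-vs-all condition ($k\ge3$) |
|---|---|---|
| $1$ | $m^{-(d-1)/(2d)}$ | $m^{-1}$ |
| $r\le d-5$ | between $m^{-1/(2r)}$ and $m^{-1/(2r+4)}$ | $m^{-1/r}$ |

**A sharp law for halfspaces.** We determine the critical radius jointly in the number of points and the radius $R$ of the data. In terms of $R$ alone, its exponent is $1/2$ in the plane and $1$ in every higher dimension. For $d\ge4$ there is also a range of radii in which the edge is always positive but can be as small as $\exp(-R^{\Omega(1)})$.

**A polynomial gap between the two conditions.** For every width $r<d$, the pairwise condition holds up to about the square root of the one-vs-all radius. When $r\le d-5$, no amount of depth improves this by more than two extra first-layer units would improve our guarantee.

## 2 Related Work

Zhang et al. (2022) showed that the condition of Abernethy et al. is strictly stronger than the existence of a robust ensemble. They gave a booster for the weaker requirement, which maintains a distribution over perturbations. Our results quantify the gap. Blum et al. (2022) boost learners that are robust on a small fraction of the data at a larger radius. Without an adversary, the edge of halfspaces was tied to geometric discrepancy by Mannor and Meir (2002) and by Alon et al. (2021). Our Lemma 1 follows this line, using the second-moment method of Alexander (1990).

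Lower bounds for a *single* narrow network, obtained from collisions under projection, appear in Bubeck et al. (2021) and Shmalo (2026). A few collisions do not stop boosting. We must rule out an arbitrarily small edge.

For two classes, our question concerns separated measures whose projections are all close in the $\infty$-Wasserstein distance. Sharp comparisons between Wasserstein distances of finite order and their sliced versions are due to Carlier et al. (2025), Niles-Weed and Shkrob (2026), and Zighem (2026). Zighem's examples do control the $\infty$-distance of every projection, but they use a background common to both measures, which separation forbids. The first two papers use thin pieces with vanishing transverse moments, as our spokes do. The union bound behind the guarantee $m^{-1/r}$ is standard, and Niles-Weed and Shkrob obtain the same factor in their setting. We know of no earlier guarantee of a larger order in $m$ for robust weak learning.

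## 3 Boosting framework

Let $S=\{(x_i,y_i)\}_{i\le m}\subset\mathbb R^d\times[k]$, with $d,k\ge2$. We call $S$ *separated* if $|x_i-x_j|\ge1$ whenever $y_i\ne y_j$. Perturbations range over the closed Euclidean ball of radius $\delta$. For fixed $d$, equivalence of norms gives the same exponents for every $\ell_p$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d$.

A *projection* is a linear map $\pi:\mathbb R^d\to\mathbb R^r$ with orthonormal rows. The class $H_r$ consists of all predictors $g\circ\pi$, with $g:\mathbb R^r\to[k]$ arbitrary. It contains every network that sees its input only through $r$ first-layer units. The subclass $H_{\rm hs}\subset H_1$ of *halfspace rules* consists of the predictors that output a label $a$ when $\theta\cdot x>t$ and a label $b$ otherwise. Throughout, $\theta$ is a unit vector.

### 3.1 The critical radius

Say that $h$ is *robustly $a$* at $x$ if it equals $a$ on all of $B(x,\delta)$. Say that $a$ is *reachable* from $x$ if $h$ equals $a$ somewhere on that ball. The two losses of Abernethy et al. are
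$$\ell_\delta(h;x,y,y')=\mathbf 1[y'\text{ reachable from }x]-\mathbf 1[h\text{ robustly }y\text{ at }x],$$
$$\ell^{\rm ova}_\delta(h;x,y)=1-2\cdot\mathbf 1[h\text{ robustly }y\text{ at }x].$$
For a distribution $D$ on pairs $(i,y')$ with $y'\neq y_i$, the *edge* of $h$ is $-\mathbb E_D\,\ell_\delta(h;x_i,y_i,y')$.

**Definition 1 (Boostability).** A class $H$ is *$\delta$-boostable on $S$* if, for some $\gamma>0$, every $D$ admits an $h\in H$ with edge at least $\gamma$.

There are finitely many loss patterns on $S$. By compactness, it is therefore equivalent that every $D$ admits a positive edge. By the minimax theorem, it is also equivalent that some ensemble has negative average loss on every pair $(i,y')$. This is the certificate that robust boosting produces, so when boostability fails, no number of rounds can produce it.

**Definition 2 (Critical radius).** Let $\delta^*(H;m,R)$ be the supremum of the $\delta$ for which $H$ is $\delta$-boostable on every separated set of at most $m$ points in $B(0,R)$. Define $\delta^{\rm ova}(H;m,R)$ in the same way, using $\ell^{\rm ova}_\delta$ and distributions on $S$. We take $m,R\in[2,\infty]$.

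Both radii are at most $1/2$. Complete proofs of the results below are in Appendix A.

### 3.2 Robust boosting of halfspaces

**Theorem 1.** *Let $H$ be $H_{\rm hs}$ or $H_1$. For $m,R$ not both infinite, let*
$$\Phi=\max\{m^{-(d-1)/(2d)},\ R^{-(d-1)/2},\ R^{-1}\}.$$
*For every $k\ge2$,*
$$c\,\Phi\le\delta^*(H;m,R)\le C\,\Phi\log^C(2/\Phi).$$
*Moreover, $\delta^*(H;m,\infty)\le Cm^{-(d-1)/(2d)}\log m$. For $d\ge4$ we have $\frac1{4R}\le\delta^*(H;\infty,R)\le\frac CR$.*

The theorem follows directly from three lemmas. The first compares the label imbalance of a random halfspace with the mass near its boundary.

**Lemma 1.** *There are absolute constants $c,C$ with the following property. Let $S\subset B(0,R)$ be separated, with $m$ points and $R\ge1$, and let $n=\min\{m,(CdR)^d\}$. If $\delta\le c\,d^{-2}n^{-(d-1)/(2d)}$, then every $D$ admits a halfspace rule with edge at least $c/(d\sqrt{k^3nR})$.*

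The second cuts off an outermost example.

**Lemma 2.** *If $\delta<1/(4R)$, then $H_{\rm hs}$ is $\delta$-boostable on every separated $S\subset B(0,R)$.*

The third shows that these two mechanisms are optimal.

**Lemma 3.** *For all sufficiently small $\delta$ there is a separated two-class set on which $H_1$ is not $\delta$-boostable. It has at most $C(\delta^{-1}\log\frac1\delta)^{2d/(d-1)}$ points and radius at most $C\max\{\delta^{-1},\delta^{-2/(d-1)}\log^2\frac1\delta\}$.*

A randomly labelled cube of side about $\delta^{-2/(d-1)}$ has the right number of points. For $d\ge4$, however, Lemma 2 shows that it is far too small, and filling a ball of the required radius $1/\delta$ is too expensive. We use a small random core and protect it with planar "wheels". Their spokes become shorter and more numerous toward the rim, and they reach radius $1/\delta$ with only $O(\delta^{-2})$ points.

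### 3.3 Robust boosting of narrow networks

**Theorem 2.** *For every $k\ge2$ and $1\le r<d$,*
$$\delta^*(H_r;m,\infty)\ge c\,(m\log m)^{-1/(2r)}.$$
*If $d\ge r+5$, then also*
$$\delta^*(H_r;m,\infty)\le C\,m^{-1/(2r+4)}\sqrt{\log m},\qquad \frac1{4R}\le\delta^*(H_r;\infty,R)\le\frac{C\sqrt{\log R}}R.$$

If boostability fails, then every example of positive weight must collide with another class under every projection. For one example this takes about $\delta^{-r}$ points. The same collisions force the convex hull to be nearly flat in $r$ directions. Its vertices are then spread out, which costs a second factor of $\delta^{-r}$.

### 3.4 The cost of one-vs-all weak learning

For $k=2$ the two losses coincide. A third class changes the exponent.

**Theorem 3.** *For $k\ge3$ and $1\le r<d$,*
$$c\,m^{-1/r}\le\delta^{\rm ova}(H_r;m,\infty)\le C\,m^{-1/r}.$$

## 4 Conclusion

With narrow base predictors, separation guarantees robust weak learning only at a radius that decays polynomially in the sample size. The pairwise condition tolerates a polynomially larger radius than the one-vs-all condition. For $r\ge2$ we have not determined the exact pairwise exponent in $m$, and our upper bound needs $d\ge r+5$. The lower bound of Theorem 2 also gives no estimate of the size of the edge. Appendix B shows that, already for halfspaces, a positive edge can be very small.

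## A Proofs

Given $D$, let $K$ be the set of inputs that it charges. For each label $a$, define two measures on $K$. The measure $\mu_a$ puts mass $\sum_{y'}D(i,y')$ at each $x_i$ with $y_i=a$. The measure $\nu_a$ puts mass $D(i,a)$ at each $x_i$ with $y_i\ne a$. The edge of $h$ is
$$\sum_a\big[\mu_a(h\text{ robustly }a)-\nu_a(a\text{ reachable})\big].\tag{1}$$
Write $\sigma_a=\mu_a-\nu_a$, $\lambda_a=\mu_a+\nu_a$ and $s_a=\sigma_a(\mathbb R^d)$. Then $\sum_a\sigma_a=0$, and the constant predictor $a$ has edge $s_a$.

For a uniformly random projection onto $\mathbb R^r$, with $r<d$, the image of a unit vector has density proportional to $(1-|z|^2)^{(d-r-2)/2}$. Hence
$$\Pr[|\pi v|\le\epsilon]\le C(\epsilon/|v|)^r.\tag{2}$$
For $r=1$ the constant is $O(\sqrt d)$.

Restricting a predictor to a subspace that contains the data increases neither its width nor its losses. A counterexample in one dimension therefore works in all higher dimensions.

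### A.1 Proof of Lemma 1

Constants in this proof are absolute. Let $\gamma$ be the best edge of a halfspace rule on $D$. Since $s_a\le\gamma$ and $\sum_as_a=0$, we have $\gamma\ge0$ and $|s_a|\le(k-1)\gamma$. Put
$$F_a=\sigma_a(\theta\cdot x>t),\qquad N_a=\lambda_a(|\theta\cdot x-t|\le\delta).$$
By (1), the rule with labels $a\ne b$ has edge at least $F_a+s_b-F_b-N_a-N_b$. Thus $|F_a-F_b|\le N_a+N_b+k\gamma$. Square this, sum over $a,b$, and use $\sum_aF_a=0$ to get
$$\sum_aF_a^2\le3\sum_aN_a^2+2k^3\gamma^2.\tag{3}$$

*Clusters.* Let $\kappa=C_0d$, with $C_0$ large. Choose a maximal set of inputs, called centers, at mutual distances greater than $1/\kappa$. Assign each input to a center within $1/\kappa$. Every resulting cluster has a single label. By volume, there are at most $n=\min\{m,(3\kappa R)^d\}$ clusters, and the $l$-th nearest center to a given one is at distance at least $l^{1/d}/(3\kappa)$.

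Call a pair $(x,x')$ *near* if $|x-x'|\le2/\kappa$, and *far* otherwise. Let $E_a$ be the $\lambda_a\otimes\lambda_a$ mass of the near pairs. Then $E_a\ge\sum_Q\lambda_a(Q)^2$, where $Q$ ranges over clusters. By Cauchy–Schwarz, $E:=\sum_aE_a\ge1/n$.

A far pair lies in two different clusters whose centers are within $2|x-x'|$. Using $2\lambda_a(Q)\lambda_a(Q')\le\lambda_a(Q)^2+\lambda_a(Q')^2$, we obtain for every nonincreasing $\varphi\ge0$
$$\iint_{\rm far}\varphi(|x-x'|)\,d\lambda_a\,d\lambda_a\le E_a\sum_{l\le n}\varphi\Big(\frac{l^{1/d}}{6\kappa}\Big).\tag{4}$$

*The imbalance is large.* Let $I_a=\iint e^{-\kappa^2|x-x'|^2/2}\,d\sigma_a\,d\sigma_a$. Near pairs have equal signs and contribute at least $e^{-2}E_a$. Pairs of opposite sign are at distance at least $1$. By (4) with $\varphi(s)=e^{-\kappa^2(1+s^2)/4}$, their contribution has absolute value at most
$$E_a\,e^{-\kappa^2/4}\,12^d\,\Gamma(d/2+1)\le e^{-2}E_a/2.$$
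All other pairs contribute nonnegatively, so $I_a\ge cE_a$.

On the other hand, $I_a=\mathbb E|\int e^{i\omega\theta\cdot x}d\sigma_a|^2$, where $\theta$ is uniform and $\omega/\kappa$ is an independent $\chi_d$ variable. The density $p$ of $\omega$ satisfies $\omega^2p(\omega)\le C\kappa d$. Also,
$$\int e^{i\omega\theta\cdot x}d\sigma_a=s_ae^{-i\omega R}+i\omega\int_{-R}^Re^{i\omega t}F_a\,dt.$$
Plancherel's identity now gives
$$E_a\le Cs_a^2+Cd^2\,\mathbb E_\theta\int_{-R}^RF_a^2\,dt.\tag{5}$$

*The boundary mass is small.* By (2) and (4),
$$\mathbb E_\theta\int N_a^2\,dt\le2\delta\iint\Pr[|\theta\cdot(x-x')|\le2\delta]\,d\lambda_a\,d\lambda_a\le C(\delta+\delta^2d^{3/2}n^{1-1/d})E_a.$$
Together with (3) and (5), this gives
$$E\le Cd^2(\delta+\delta^2d^{3/2}n^{1-1/d})E+Cd^2Rk^3\gamma^2.$$
The assumption on $\delta$ makes the first term at most $E/2$. The lemma follows from $E\ge1/n$. ∎

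### A.2 Proof of Lemma 2 and the lower bounds in Theorem 2

Suppose that $H\supset H_{\rm hs}$ has no positive edge on $D$. Then every $s_a$ is $0$, so $K$ contains at least two labels.

Say that a predictor with two values $a\ne b$ *isolates* a point $x\in K$ of label $a$ if it is robustly $a$ at $x$, and robustly $b$ at every point of $K$ whose label is not $a$. By (1), its edge is at least $\mu_a(\{x\})+s_b>0$. So no member of $H$ isolates a point.

**Proof of Lemma 2.** Let $x\in K$ have the largest norm, and put $\theta=x/|x|$. If $x'\in K$ has another label, then $1\le|x-x'|^2\le2x\cdot(x-x')$. Hence $\theta\cdot(x-x')\ge1/(2R)$. The halfspace rule with threshold $|x|-1/(4R)$ isolates $x$, a contradiction. ∎

This also gives the bound $1/(4R)$ in Theorem 2.

**Proof of the first bound in Theorem 2.** Take $H=H_r$ and $\epsilon=2\delta$. We may assume that $\epsilon$ is below a small constant. No cylinder $\{z:|\pi(z-x)|\le\delta\}$ isolates $x$, so the following holds.

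> (∗) For every $x\in K$ and every projection $\pi$ of rank at most $r$, some $x'\in K$ has $|x-x'|\ge1$ and $|\pi(x-x')|\le\epsilon$.

By (2) and a union bound, every $x\in K$ satisfies
$$\sum_{x'\in K,\ |x-x'|\ge1}|x-x'|^{-r}\ge c\,\epsilon^{-r}.\tag{6}$$

Let $g$ be a standard Gaussian vector conditioned on $|g|\le2\sqrt d$. Let $x(g)$ maximize $g\cdot x$ over $K$. We claim that
$$\Pr[x(g)\in B(y,s)]\le C(\epsilon s)^r\qquad\text{for all }y\in\mathbb R^d,\ s\ge1.\tag{7}$$
This is a quantitative version of the usual bound on singular sets of convex functions (Alberti et al., 1992).

Fix $g$ and write $x=x(g)$. For $j=1,\dots,r$, apply (∗) to the projection onto ${\rm span}(g,v_1,\dots,v_{j-1})$, and set $v_j=(x'-x)/|x'-x|$. Then $|g\cdot v_j|\le C\epsilon$, and $|v_i\cdot v_j|\le\epsilon$ for $i\ne j$.

The simplex $T_g$ with vertices $x,x+v_1,\dots,x+v_r$ lies in ${\rm conv}\,K$. It has diameter at most $2$ and $r$-volume at least $c$. By the Cauchy–Binet formula, its projection onto some set $I$ of $r$ coordinates has volume at least $c$. That projection therefore contains a ball $B(p_g,c_1)$, with $c_1$ depending only on $d$.

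Every point of $T_g$ maximizes $g$ over ${\rm conv}\,K$ to within $C\epsilon$. It follows that
$$(g-g')\cdot(p-p')\ge-C\epsilon\qquad\text{for }p\in T_g,\ p'\in T_{g'}.$$
Suppose that $g\ne g'$ have the same set $I$, agree outside $I$, and satisfy $|p_g-p_{g'}|\le c_1$. Let $u=(g-g')/|g-g'|$. Choose $p$ and $p'$ whose projections are $p_g-c_1u$ and $p_{g'}+c_1u$. The left side above is then at most $-c_1|g-g'|$, so $|g-g'|\le C\epsilon$.

When $x(g)\in B(y,s)$, the center $p_g$ lies in a fixed $r$-dimensional ball of radius $s+1$. That ball is covered by $Cs^r$ sets of diameter $c_1$. So once $I$ and the coordinates of $g$ outside $I$ are fixed, the event has $r$-dimensional Lebesgue measure at most $C(\epsilon s)^r$. Integrating and summing over $I$ proves (7).

Now take the expectation of (6) at $x=x(g)$. For a fixed $x'$, each dyadic range of distances between $1$ and $1/\epsilon$ contributes at most $C\epsilon^r$, by (7). All larger distances together contribute at most $\epsilon^r$. Thus $\epsilon^{-r}\le Cm\epsilon^r\log(1/\epsilon)$, which gives $\delta\ge c(m\log m)^{-1/(2r)}$. ∎

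### A.3 A criterion for failure

**Lemma 4.** *Let $\mu,\nu$ be finitely supported probability measures whose supports are at distance at least $1$. Suppose that*
$$\mu(\pi^{-1}A)+\nu(\pi^{-1}B)\le1+\tau$$
*for every projection $\pi$ onto $\mathbb R^r$ and all finite sets $A,B$ at distance greater than $2\delta$. Label the two supports $1$ and $2$. Then for some $D$, every $h\in H_r$ has edge at most $\tau$.*

*Proof.* Let $D$ be $\mu/2$ with wrong label $2$, plus $\nu/2$ with wrong label $1$. Let $h=g\circ\pi$. If $h$ is robustly $1$ at $x$ and $1$ is not reachable from $x'$, then $|\pi x-\pi x'|>2\delta$. So $\mu(\text{robustly }1)-\nu(1\text{ reachable})\le\tau$. The same holds with the classes exchanged. Now apply (1). ∎

For $r=1$ it is enough to test halfspaces. A *pair* $(\mu,\nu)$ will mean two measures of equal mass whose supports are at distance at least $1$. Its *excess* is
$$X_\delta(\theta,t)=\max\big\{\mu(\theta\cdot x>t+\delta)-\nu(\theta\cdot x\ge t-\delta),\ \ \nu(\theta\cdot x>t+\delta)-\mu(\theta\cdot x\ge t-\delta)\big\}.$$
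The excess is subadditive in the pair and nonincreasing in $\delta$. It is invariant under $(\theta,t)\mapsto(-\theta,-t)$, so we only need to consider $t\ge0$. With $F=(\mu-\nu)(\theta\cdot x>t)$ and $W=\{t<\theta\cdot x\le t+\delta\}$, we have
$$X_\delta(\theta,t)\le|F|-\min\{\mu(W),\nu(W)\}.\tag{8}$$

**Lemma 5.** *Let a pair of probability measures have at most $m$ atoms and satisfy $X_\delta\le\tau_0$ everywhere, where $\tau_0\ge0$. Then Lemma 4 applies with $r=1$ and $\tau=2m\tau_0$.*

*Proof.* Work with the projected measures. One-sided limits in $t$ give
$$\mu[a,\infty)\le\nu[a-2\delta,\infty)+\tau_0,\qquad \nu(b+2\delta,\infty)\le\mu(b,\infty)+\tau_0.$$
Hence $\mu[a,b]\le\nu[a-2\delta,b+2\delta]+2\tau_0$. We may assume that $A$ consists of atoms. Sum over the at most $m$ components of the closed $2\delta$-neighborhood of $A$, which is disjoint from $B$. ∎

### A.4 Proof of Lemma 3

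**Lemma 6 (Core).** *Let $\delta\le1$. Let $L$ and $T\ge4dL$ be multiples of $12$ with $L^{d-1}\ge C_1\delta^{-2}\log T$, where $C_1$ is a large constant. There is a pair with at most $CL^{d-1}T$ atoms, each of norm at most $2T$ and with at most one coordinate exceeding $L+1$ in absolute value. For $t\ge0$ and $s=t/\|\theta\|_\infty$, it satisfies*
$$X_\delta\le CT^de^{-s/L}\ \text{ always},\qquad X_\delta\le-e^{-s/L}\ \text{ if }s\le T/2.$$

*Proof.* Let $J_j=\{x:|x_j|\le T,\ |x_i|\le L\text{ for }i\ne j\}$. Tile $\bigcup_jJ_j$ by cubes of side $12$. In each tile $z$, independently choose a uniform point $Y_z$ and a fair sign. Keep $z$ if no other chosen point is within distance $3$ of $Y_z$. Given $Y_z$, this has probability at least $1-2^{-d}$.

For each kept $z$, put mass $w_z=e^{-\|Y_z\|_1/L}$ at both $Y_z$ and $Y_z+e_1$. The sign decides which of the two goes to $\mu$ and which to $\nu$. The result is a pair with the stated support.

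A point with $\theta\cdot x>t$ has $\|x\|_1>s$. Every atom in this halfspace thus has mass at most $Ce^{-s/L}$, which gives the first bound.

*Imbalance.* A tile contributes to $F$ only if the hyperplane splits its two atoms. This forces $\|Y_z\|_1>s-1$ and $|\theta\cdot Y_z-t|\le1$. The part of $\bigcup_jJ_j$ where $\|x\|_1$ lies in a given interval of length $L$ is covered by $2d$ cubes of side $CL$. It therefore holds at most $CL^{d-1}$ contributing points. Summing a geometric series, the contributing tiles satisfy $\sum w_z^2\le CL^{d-1}e^{-2s/L}$.

Given the positions, halfspaces cut out at most $T^C$ subsets of the atoms. By Hoeffding's inequality for the signs, with probability at least $3/4$,
$$|F|\le C\sqrt{L^{d-1}\log T}\;e^{-s/L}\qquad\text{for all }\theta\text{ and }t\ge0.$$

*Slab mass.* Let $s\le T/2$, and choose $j$ with $|\theta_j|=\|\theta\|_\infty$. Every segment of $J_j$ parallel to $e_j$ crosses the whole slab $W$, at points with $\|x\|_1\le s+2dL$.

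Round $(\theta,t)$ to a net of mesh $\delta/(40T)$, and intersect $J_j$ with the middle third of the rounded slab. This gives a subset of $W\cap J_j$ of volume at least $c\delta L^{d-1}$. It belongs to a fixed family of at most $T^C$ sets, because $1/\delta\le T^d$.

Fix such a set and a class. Consider the events that $z$ is kept, that $Y_z$ lies in the set, and that $Y_z$ has this class. They are independent as $z$ ranges over one residue class of tiles modulo $3$. For some residue class, their expected number is at least $c\delta L^{d-1}\ge cC_1\log T$. By Chernoff's inequality and a union bound, with probability at least $3/4$,
$$\min\{\mu(W),\nu(W)\}\ge c\,\delta L^{d-1}e^{-s/L}\qquad\text{whenever }s\le T/2.$$
For large $C_1$, the second bound follows from (8). ∎

**Lemma 7 (Wheel).** *Let $\delta\le1$, $t_0^{d-1}\ge C_2/\delta$ and $R\ge C_2\max\{1/\delta,t_0\}$, where $C_2$ is a large constant. There is a pair in the planar disc of radius $R$, of mass at most $R^C$, with the following properties.*

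1. *Its two supports are unions of at most $CR/\delta$ segments of length at most $\delta$.*
2. *Its points are at distance at least $1$ from both axes. Those of norm at most $R/4$ are at distance at least $ct_0$ from both axes.*
3. *$X_\delta\le0$ for $t\ge t_0$, and $X_\delta\le-\delta/48$ for $t_0\le t\le R/2$.*

*Proof.* For $j\in\mathbb Z$ define a radius, a length and an angle:
$$\rho_j=\frac R{1+2^{-j}},\qquad b_j=R\,2^{-|j|},\qquad \beta_j=2^{-\max(j,0)/2}.$$
Direct calculation gives
$$\frac{b_j}6\le\rho_{j+1}-\rho_j\le b_j,\qquad \frac{b_j}{2\beta_j^2}\le\rho_j\le\frac{b_j}{\beta_j^2},\qquad \frac{\rho_{j+2}}{\rho_{j+3}}\le1-\frac{\beta_j^2}{10}.\tag{9}$$
Define $j_0<0$ by $\rho_{j_0}\le t_0<\rho_{j_0+1}$. Let $j_1$ be the largest index with $b_{j_1}\ge\delta$. For $j_0\le j\le j_1$ we have $b_j\ge\delta$. The ratio $b_j/\beta_j$ is at least $ct_0$ when $j\le0$. It equals $R\beta_j=\sqrt{Rb_j}\ge\sqrt{C_2}$ when $j\ge0$. By choosing $C_2$, we can thus make $b_j/\beta_j$ exceed any constant needed below.

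*Construction.* Choose a smooth $\psi_j:\mathbb R\to[0,1]$ that equals $1$ on $[\rho_{j-1},\rho_{j+3}]$, has support $[\rho_{j-2},\rho_{j+4}]$, and satisfies $|\psi_j^{(d-1)}|\le Cb_j^{1-d}$. Let $n_j$ be the least power of two that is at least $32/\beta_j$, and let $p=2d+1$.

For $j_0\le j\le j_1$, *ring* $j$ has one *spoke* for each unit vector $v$ at an angle $2\pi(\frac13+\frac l{n_j})$, $0\le l<n_j$. The spoke consists of the $d+1$ parallel strands $\rho\mapsto\rho v+av^\perp$, for $a=0,\dots,d$. Strand $a$ carries the measure
$$\binom da2^{-pj}\psi_j(\rho)\,d\rho.$$
Even strands belong to $\mu$ and odd strands to $\nu$, so the two masses agree.

*Geometry.* Ring $j$ lies in the disc of radius $\rho_{j+5}$, because $\rho_{j+5}^2-\rho_{j+4}^2\ge c(b_j/\beta_j)^2\ge d^2$.

The sets of directions are nested. The directions of ring $j$ make angles of at least $2\pi/(3n_j)$ with the axes. So a point of ring $j$ is at distance at least
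$$c\rho_j/n_j-d\ge c'\,b_j/\beta_j$$
from both axes and from every other ray used by a ring $i\le j$. Spokes on different rays are therefore at distance at least $1$. Strands of opposite parity along the same ray are also at distance at least $1$. Thus we have a pair.

Points of norm at most $R/4$ belong to rings $j\le0$, which gives property 2. The total length of the strands is at most $C\sum_jb_j/\beta_j\le CR$. Since $b_j\ge\delta$, this gives property 1. The mass is at most $CR\,2^{-pj_0}\le R^C$.

*The outermost lines.* If $t\ge\rho_{j_1+1}$, then $t+\delta>R$ and so $X_\delta\le0$. From now on let $\rho_j\le t<\rho_{j+1}$, with $j_0\le j\le j_1$. For a spoke in direction $v$, define $\phi$ by
$$\theta\cdot(\rho v+av^\perp)=\rho\cos\phi+a\sin\phi.$$

*Slab mass.* Some spoke of ring $j$ has $|\phi|\le\beta_j/10$. Consider its strands $a=0,1$ as $\rho$ runs from $\rho_{j-1}$ to $\rho_{j+3}$. By (9), their projections start at or below $\rho_{j-1}+\beta_j\le t$, and end at or above $\rho_{j+2}-\beta_j\ge t+b_j/24$. Therefore
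$$\min\{\mu(W),\nu(W)\}\ge2^{-pj}\delta/24.\tag{10}$$

*Imbalance.* A ring $i=j+q$ can meet the halfplane $\theta\cdot x>t$ only if $q\ge-4$. We claim that at most $C2^q$ of its spokes do so, and that each of them has $\cos\phi>0$ and $|\tan\phi|\le C2^q\beta_j$.

- If $j<0$, then $n_i\le C2^q$ and $\cos\phi\ge(t-d)/\rho_{i+4}\ge c2^{-q}$.
- If $j\ge0$, let $x$ be a point of the spoke in the halfplane. Its angle with $\theta$ is at most $\arccos(\rho_j/R)\le\min\{\pi/3,C\beta_j\}$. Its angle with $v$ is at most $C/R\le\beta_j/10$. Hence $|\tan\phi|\le C\beta_j$, and the number of such spokes is at most $1+C\beta_jn_i\le C2^q$.

Let $\Psi_i(y)=\int_y^\infty\psi_i$. One such spoke contributes to $F$ the amount
$$2^{-pi}\sum_{a=0}^d(-1)^a\binom da\Psi_i\Big(\frac t{\cos\phi}-a\tan\phi\Big).$$
This is a $d$-th finite difference, so its absolute value is at most $C2^{-pi}b_i^{1-d}|\tan\phi|^d$. Since $b_i\ge c2^{-q}b_j$, summing over spokes and rings gives
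$$|F|\le C2^{-pj}b_j^{1-d}\beta_j^d\sum_{q\ge-4}2^{(2d-p)q}\le C2^{-pj}b_j^{1-d}\beta_j^d.$$
For $j<0$, the factor $b_j^{1-d}\beta_j^d$ is at most $Ct_0^{1-d}$. For $j\ge0$, it equals $R^{-1}(\beta_j/b_j)^{d-2}\le1/R$. In both cases it is at most $C\delta/C_2$.

For large $C_2$, (8) and (10) now give $X_\delta\le-2^{-pj}\delta/48$. Property 3 follows, because $t\le R/2$ implies $j\le0$. ∎

**Proof of Lemma 3.** Let $L$ be the least multiple of $12$ with $L^{d-1}\ge3C_1\delta^{-2}\log\frac1\delta$. For a large constant $\Lambda$, put
$$T=L\Big\lceil\Lambda\log\frac1\delta\Big\rceil,\qquad t_0=\frac T{4\sqrt d},\qquad R=(C_2+12\sqrt d)\max\Big\{\frac1\delta,T\Big\}.$$
For small $\delta$ we have $T\le R\le\delta^{-3}$, and Lemmas 6 and 7 both apply. Add to the core one wheel in each plane ${\rm span}(e_1,e_i)$, $2\le i\le d$. Multiply the mass of each wheel by $\eta=e^{-3T/(8L)}$.

The sum is a pair. Indeed, points of wheel $i$ have $|x_i|\ge1$, while points of the other wheels have $x_i=0$. A wheel point either has norm above $R/4\ge3T$, or has two coordinates of size at least $ct_0\ge L+2$. In both cases it is at distance at least $1$ from the core.

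Let $t\ge0$, and let $\theta'$ be the component of $\theta$ in the plane of a wheel. If $\theta'=0$, that wheel has excess at most $0$. Otherwise, monotonicity in $\delta$ bounds its excess by the planar excess at $(\theta'/|\theta'|,\,t/|\theta'|)$. With $s=t/\|\theta\|_\infty$, there are three cases.

- *$t\le t_0$.* Here $s\le T/4$. The total excess is at most $-e^{-T/(4L)}+\eta\delta^{-C}$.
- *$t>t_0$, and either $s\le T/2$ or $t\ge2T$.* Every component has excess at most $0$.
- *$t_0<t<2T$ and $s>T/2$.* Every wheel has excess at most $0$. One of them has $|\theta'|\ge1/\sqrt d$, and hence $t/|\theta'|\le R/2$. The total excess is at most $\delta^{-C}e^{-T/(2L)}-\eta\delta/48$.

Since $e^{-T/(8L)}\le\delta^{\Lambda/8}$, a large $\Lambda$ gives $X_\delta\le0$ in every case.

Finally, collapse each short segment of each wheel to one of its points. This preserves separation and moves mass by at most $\delta$, so the new pair has $X_{2\delta}\le0$. It has at most
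$$CL^{d-1}T+CR/\delta\le CL^d\log\frac1\delta$$
atoms. Normalize it. By Lemmas 4 and 5, $H_1$ is not $2\delta$-boostable on its support. Replacing $\delta$ by $\delta/2$ finishes the proof. ∎

### A.5 Proof of the upper bounds in Theorem 2

We may take $d=r+5$. For large $R$, we build a counterexample with at most $R^{2r+4}$ points on the sphere $\Sigma$ of radius $R$, at perturbation radius $C\sqrt{\log R}/R$. This gives both upper bounds.

*Two separated densities.* Let $\Pi_+$ and $\Pi_-$ be independent Poisson processes of unit intensity on $\Sigma$. Define
$$\varphi_\pm(x)=\min\big\{(1-{\rm dist}(x,\Pi_\pm))_+,\ ({\rm dist}(x,\Pi_\mp)-2)_+\big\}.$$
These functions are $1$-Lipschitz and take values in $[0,1]$. Their supports are at distance at least $1$. The value at $x$ depends only on the processes within distance $3$ of $x$. By symmetry, $\mathbb E\varphi_\pm(x)=p$ for a number $p\ge c$ that depends on neither $x$ nor the sign.

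A fiber of a projection on $\Sigma$ is a $4$-sphere, of some radius $\rho$. Cut the fiber by a grid of unit cubes. Each piece has relative measure at most $C\rho^{-4}$. The cubes fall into $8^d$ classes, within each of which the contributions to the average of $\varphi_\pm$ are independent. By Hoeffding's inequality, the average over the fiber is
$$p+O(\sqrt{\log R}/\rho^2),\tag{11}$$
except with probability smaller than any prescribed power of $1/R$.

The estimate is trivial for $\rho\le1$. Each other fiber can be mapped, preserving normalized measure and moving points by at most $R^{-2}$, onto a member of a fixed family of $R^C$ fibers. By a union bound and the Lipschitz property, we may fix $\Pi_\pm$ so that (11) holds for all fibers.

Let $U$ be the unit ball of $\mathbb R^r$, and write $u(z)=1-|z|^2$. For uniform $x\in\Sigma$, the point $z=\pi x/R$ has density $f=c_ru^{3/2}$, and its fiber has $\rho^2=R^2u$. Put $g=f/u$. We also write $f(A)$ and $g(A)$ for integrals over $A$.

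Normalize $\varphi_\pm$ to probability densities on $\Sigma$. By (11), their images under $x\mapsto\pi x/R$ have densities $f_\pm$ satisfying
$$f_\pm\le Cf,\qquad|f_\pm-f|\le\eta g/2,\qquad\text{where }\eta=C\sqrt{\log R}/R^2.$$

*Sampling.* Partition $U$ into the Voronoi cells of a maximal $\eta/2$-separated set. Each cell $Z$ has diameter at most $\eta$, and contains the points of $U$ at distance less than $\eta/4$ from its center. With $\bar u=\sup_Zu$, it follows that
$$\bar u\ge c\eta,\qquad g(Z)\ge c\eta^r\bar u^{1/2},\qquad f(Z)\le\bar u\,g(Z).$$
Each cell is cut out by boundedly many balls and halfspaces. So the preimages of all cells under all projections form a class of bounded VC dimension.

For such a class, the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Section 5.1) states the following. With probability at least $3/4$, a sample of size $n$ estimates every probability $P$ in the class to within
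$$C\sqrt{P\log n/n}+C\log n/n.$$
Sample $n=\lceil C\eta^{-r-2}\log\frac1\eta\rceil$ points from each of the two densities. By the bounds on the cells, the error on $Z$ is then at most $\eta g(Z)/2$. We can therefore fix samples whose projected empirical measures $P_\pm$ satisfy
$$|P_\pm(Z)-f(Z)|\le\eta g(Z)\qquad\text{for every }\pi\text{ and every cell }Z.\tag{12}$$
For large $R$ we have $2n\le R^{2r+4}$.

*No positive edge.* Let $A,B$ be unions of cells at distance greater than $s=C_3\eta$, where $C_3\ge3$ is a large constant. We show that $P_+(A)+P_-(B)\le1$.

Let $G=U\setminus(A\cup B)$, and let a subscript $0$ denote intersection with the ball $\{|z|\le1-3\eta\}$. On any cell that meets this ball, $f\ge2\eta g$. So (12) gives $P_\pm(G)\ge f(G_0)/2$. By symmetry, assume that $f(A_0)\le f(B_0)$.

We use the isoperimetric inequality for log-concave densities (Lovász and Simonovits, 1993). In a convex body of diameter $\Delta$, the complement of two sets at distance $s$ has at least $2s/\Delta$ times the mass of the lighter set. Since $f$ is log-concave,
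$$f(G_0)\ge s\,f(A_0).$$
Next, $(1-s)A\subset A_0\cup G_0$, and $u((1-s)z)\ge(1-s)(u(z)+s)$. Changing variables gives
$$f(A_0)+f(G_0)\ge(1-s)^{r+3/2}\big(f(A)+s\,g(A)\big).$$
These two inequalities yield $s\,g(A)\le Cf(G_0)+Cs\,f(A_0)\le Cf(G_0)$. For large $C_3$, (12) now gives
$$P_+(A)-P_-(A\cup G)\le2\eta\,g(A)-f(G_0)/2\le0,$$
as required.

Arbitrary sets at distance greater than $s+2\eta$ can be enlarged to such unions of cells. Lemma 4 therefore applies with $\tau=0$ and $2\delta=R(s+2\eta)\le C\sqrt{\log R}/R$. ∎

### A.6 Proof of Theorem 3

For the lower bound, draw a random projection and use the nearest-neighbor rule on the projected training set. This rule is robustly correct at $x_i$ unless a point of another class projects within $2\delta$ of $\pi x_i$. By (2), that has probability at most $Cm\delta^r$, which is at most $1/4$ when $\delta\le cm^{-1/r}$. So every distribution on $S$ admits a predictor with one-vs-all edge at least $1/2$.

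For the upper bound, work in $\mathbb R^{r+1}$. Give the labels $1,2,3$ to concentric spheres of radii $\rho,\rho+1,\rho+2$. Under any projection onto $\mathbb R^r$, their uniform measures have densities $f_1,f_2,f_3$ that are dilates of one fixed density. Dilation is continuous in $L^1$, so a large constant $\rho$ gives $\int\max_af_a\le3/2$.

Round each uniform measure to a $\delta$-net of its own sphere, and give each class weight $1/3$. The resulting set is separated and has at most $C\delta^{-r}$ points.

For $h\in H_r$, let $A_a$ be the union of the projected $\delta$-balls around the robustly correct points of class $a$. These three sets are disjoint. Every point that is rounded to a robustly correct point of class $a$ projects into $A_a$. The robust accuracy of $h$ is therefore at most
$$\frac13\sum_a\int_{A_a}f_a\le\frac12,$$
so its one-vs-all edge is at most $0$. ∎

## B Extension: the size of the edge

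The number of boosting rounds depends on the size of the edge as well as its sign. From dimension four on, the two have different thresholds.

**Theorem 4.** *Fix $d\ge4$, $k\ge2$ and $\alpha>0$. Let $H$ be $H_{\rm hs}$ or $H_1$, and consider separated sets in $B(0,R)$ at radius $\delta=R^{-\alpha}$. For large $R$:*

1. *If $\alpha>(d-1)/2$, every such set satisfies Definition 1 with $\gamma\ge ck^{-3/2}R^{-(d+1)/2}$.*
2. *If $1<\alpha<(d-1)/2$, then $H$ is $\delta$-boostable on every such set. However, some set of $O(R^d)$ points forces $\gamma\le\exp(-R^{1-2\alpha/(d-1)-o(1)})$.*
3. *If $\alpha<1$, then $H$ fails to be $\delta$-boostable on some such set.*

*Proof.* Parts 1 and 3 follow from Lemmas 1 and 3. Boostability in part 2 follows from Lemma 2.

For the remaining claim, use the core of Lemma 6 alone. Take $T\in[R/3,R/2]$ and the least admissible $L$, which is $R^{2\alpha/(d-1)+o(1)}$. The excess is then at most $CR^de^{-T/(2L)}$ everywhere. Each class has mass at least $1$, because $X_\delta(\theta,0)\le-1$. After normalizing, Lemmas 4 and 5 bound the edge by $CR^{2d}e^{-R/(6L)}$. ∎

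If an unweighted ensemble of $N$ predictors has negative average loss on every pair $(i,y')$, then that average is at most $-1/N$. Every $D$ then admits a member with edge at least $1/N$. On the sets in part 2, an unweighted ensemble carrying the robust boosting certificate therefore needs $\exp(R^{\Omega(1)})$ members.
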